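# FOURIER ENSEMBLES COMBINE FEATURE LEARNING WITH NEAREST NEIGHBOR DETECTION IN THE LIMIT OF LARGE INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fourier networks are classifiers whose last hidden layer uses the sine function. Experiments suggest that, with large initial weights, their ensembles detect outliers like nearest neighbor methods and still generalize like neural networks. We prove a version of this at finite width, with all weights trained on the classification loss alone.

Take a Fourier network of any depth with analytic layers, no output bias and a generic initialization. Add ReLU neurons that feed its sine layer through Gaussian weights of size $\sigma$. Train by single-example SGD, with learning rate 1 for the added biases and $\sigma^{-2}$ for all other parameters. We compute the ensemble output exactly in the limit $\sigma\to\infty$, without a rate of convergence. It is a mixture of the original network, trained by gradient flow, and a prediction with confidence at most $1/2$. The mixing weight is a soft nearest neighbor test, on learned or on random features. With random features, $O(n\sqrt{\log n})$ added neurons suffice for $n$ training points, and for two classes the limiting ensemble makes exactly the decisions of the original one.

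For two hidden layers and unit-norm inputs we also prove a nonasymptotic bound. With width $n^{O(1/\delta^2)}$ and an explicit initialization scale, the confidence at distance at least $\delta$ from the data is at most $1/2+\varepsilon$, after any amount of SGD or Adam without weight decay.

## 1 INTRODUCTION

A classifier should be able to signal that an input is unlike its training data. The cheapest signal is a low softmax confidence (Hendrycks & Gimpel, 2017), and it improves when the outputs of independently trained networks are averaged (Lakshminarayanan et al., 2017).

Much of the theory of this signal is negative. ReLU networks become confident far from the data (Hein et al., 2019), and ensembles do not repair this (Ulmer & Cinà, 2021). Li et al. (2025) argue that the whole approach is misspecified, since a network trained to separate labels has no reason to learn where its inputs lie.

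The positive results we know of add a component to the classifier, such as a density model (Meinke & Hein, 2020), a Laplace approximation (Kristiadi et al., 2020) or a network with its own loss (Ciosek et al., 2020). Others hold in the kernel regime, where no features are learned (He et al., 2020). Appendix A discusses further work and the origin of the ideas we use.

The paper *Fourier networks for uncertainty estimates and out-of-distribution detection*, cited below as (FN), proposes two simple ingredients: a sine activation in the last hidden layer, and large initial weights. Its thesis is that the resulting ensembles have the advantages of both nearest neighbor methods and neural networks. Its propositions concern one infinitely wide hidden layer with frozen input weights, so they leave out the feature learning on which the thesis depends.

We show that these two ingredients can give both advantages when every weight is trained. Throughout, there is no output bias and no weight decay.

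- **Training cannot erase the uncertainty** (Theorem 1). For two hidden layers, unit-norm inputs, and explicit lower bounds on width and initialization, the ensemble is uncertain at a given distance from the data. This holds for SGD or Adam with any loss, learning rate and training time.
- **Large weights need not disturb learning** (Theorem 2, the main result). We add ReLU neurons with large outgoing weights to an analytic Fourier network. For SGD with the learning rates above, we find the exact limit of the ensemble as these weights grow. The original network follows its own gradient flow, and the added neurons become an outlier detector.
- **The detector is a nearest neighbor test** (sections 4 and 5). In this limit, random features give a consistent estimate of the support of every input distribution. In an example, learned features detect outliers that the nearest neighbor distance of the inputs misses.

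Sections 2 and 3 each describe an obstacle and the theorem that overcomes it. Sections 4 and 5 evaluate the limit formula. The proofs are in appendices B to D.

## 2 PROBLEM: TRAINING CAN ERASE UNCERTAINTY

The training set is $(x_i,y_i)_{i\le n}$, with $x_i\in\mathbb R^d$, $n\ge2$ and $C\ge2$ possible labels. We write $\operatorname{nn}(x)=\min_i|x-x_i|$.

Large initialization alone is not enough, because the cross-entropy loss can make the trained weights outgrow any initial scale. For a simple example, take labels $\pm1$ and the logit
$$f(x)=W_H\operatorname{ReLU}\big(\cdots\operatorname{ReLU}(W_1(x,1))\big).$$

**Proposition 1**: Let $e$ and the $x_i$ be unit vectors with $e\cdot x_i=1/2$. The points $x_i'=(3x_i-8e)/7$ are unit vectors with $\operatorname{nn}(x_i')\ge10/7$. For any depth, widths and initialization, if gradient flow brings the summed logistic loss below $\log 2$, then the predicted probability of $y_i$ at $x_i'$ tends to 1. ∎

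So all members of an ensemble that fit the data in this sense become certain of the same labels on a distant copy of it. A sine layer behaves differently, because its period sets a scale that training cannot outgrow. We consider networks
$$z(x)=g_\theta(x)+\sum_{k=1}^m a_k\operatorname{ReLU}\big(w_k\cdot\phi_\theta(x)+b_k\big),\qquad p(x)=\operatorname{softmax}\big(U\sin z(x)\big).\tag{1}$$
Here $z(x)\in\mathbb R^N$ and $U\in\mathbb R^{C\times N}$. The networks $g_\theta$ and $\phi_\theta$ may share parameters. If $\phi_\theta(x)=x$ and $g_\theta$ is a bias vector, (1) is the architecture with two hidden layers from section 5 of (FN).

"Neuron" will mean one of the $m$ displayed ReLU neurons. It is *active* if its output is positive, and we set $\operatorname{ReLU}'(0)=0$. We always initialize $a_k\sim\mathcal N(0,\sigma^2I)$, independently of each other and of everything else. The ensemble output $\bar p(x)$ is the expectation of the trained $p(x)$.

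If the phases $z(x)$ are completely random, the average output is
$$p^{\rm out}(U)=\mathbb E\operatorname{softmax}(U\sin\omega),\qquad \omega\text{ uniform on }(\mathbb R/2\pi\mathbb Z)^N.$$
Adding $\pi$ to all phases negates the logits, and $\operatorname{softmax}_c(f)+\operatorname{softmax}_c(-f)\le1$ for each class $c$. Hence every entry of $p^{\rm out}(U)$ is at most $1/2$, however large $U$ is.

Call a training procedure *admissible* if it stops after finitely many steps and has the following property. As long as neuron $k$ has not been active on a presented training input, its parameters do not change, and $a_k$ has no influence on the course of training. SGD, momentum and Adam without weight decay are admissible, for every loss on the outputs and all batch sizes and learning rates.

**Theorem 1**: Let $\phi_\theta(x)=x$, let the $x_i$ be unit vectors, and initialize the $(w_k,b_k)$ independently from $\mathcal N(0,\tau^2I)$. Let $0<\delta\le2$, $0<\varepsilon<1/2$ and $\zeta=\sqrt{2\min(\log 2n,\,d)}$. Assume
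$$m\ge\frac{16\pi}{\delta^2}\,e^{(2\zeta/\delta+2)^2}\log\frac2\varepsilon,\qquad \sigma\tau\ge\frac4{\delta^2}\sqrt{2\log\frac{2N}\varepsilon}.$$
Then after every admissible training procedure, $\max_c\bar p_c(x)\le\frac12+\varepsilon$ for all unit vectors $x$ with $\operatorname{nn}(x)\ge\delta$. ∎

The required width is at most $n^{O(1/\delta^2)}\log(2/\varepsilon)$, in any dimension.

The theorem also covers adversarially chosen outliers from a finite set $\mathcal X$ of unit vectors. By Hoeffding's inequality, with probability at least $1-\varepsilon$, an ensemble of $\lceil\log(C|\mathcal X|/\varepsilon)/(2\varepsilon^2)\rceil$ networks has confidence at most $\frac12+2\varepsilon$ at all $x\in\mathcal X$ with $\operatorname{nn}(x)\ge\delta$. For the set of all normalized 8-bit images, this number of networks is linear in $d$.

## 3 PROBLEM: LARGE WEIGHTS CAN PREVENT LEARNING

An ensemble that is uncertain everywhere would also satisfy Theorem 1. This danger is real, since the large weights scramble the phases on the training data as well.

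To see how SGD can recover, consider one active neuron with outgoing weight $\sigma\alpha$, and let only its bias move. Let $\ell_y(z,U)=-\log\operatorname{softmax}_y(U\sin z)$, and write $\nabla$ for the gradient in $z$. A step has the form
$$b\mapsto b-\sigma\,\alpha\cdot\nabla\ell_y(\text{const}+\sigma b\alpha).$$
This map stretches small differences by a factor of order $\sigma^2$, so we expect successive phases to behave like independent uniform variables. The gradient of a periodic function has mean zero, so the bias should perform a centered random walk. Such a walk eventually becomes negative, and then the neuron is off for good. Only the neurons that never meet the data should remain.

We prove this for the full dynamics. The *base network* is (1) without the neurons, that is, $\operatorname{softmax}(U\sin g_\theta(x))$. Call $\vartheta=(\theta,U)$ *regular* if no column of $U$ is constant and $\nabla\ell_{y_i}(g_\theta(x_i),U)\ne0$ for all $i$. We assume:

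- **(A1)** For each input $x$, the maps $\theta\mapsto g_\theta(x)$ and $\theta\mapsto\phi_\theta(x)$ are real analytic on the whole parameter space.
- **(A2)** The initial $\vartheta_0$ is almost surely regular. The initial pairs $(w_k,b_k)$ are i.i.d. and independent of $\vartheta_0$, with $w_k\sim\mathcal N(0,I)$ and with $b_k\ne0$ independent of $w_k$. These distributions do not depend on $\sigma$.
- **(A3)** We run $\lfloor T\sigma^2\rfloor$ steps of SGD on the cross-entropy loss, for some $T>0$. Each step uses one example, following a fixed sequence of epochs, each in any order. The learning rate is 1 for the $b_k$ and $\sigma^{-2}$ for all other parameters.

(A1) allows any depth, convolutions, softmax attention, and activations such as GELU or tanh. Regularity holds almost surely if the sine layer has a bias and $\vartheta_0$ has a density. If the biases are parametrized as $b_k=\sigma\tilde b_k$, then (A3) uses a single learning rate.

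Let $\vartheta_s=(\theta_s,U_s)$ be the gradient flow of the base network for the mean training loss, started at $\vartheta_0$. Let $p^0(x)$ be its output at time $T$. The features visited by the training data form the set
$$K=\{\phi_{\theta_s}(x_i):0\le s\le T,\ i\le n\}.$$
For a given $\vartheta_0$, the probability that no neuron separates $x$ from this set is
$$Q(x)=\big(1-\mu(x)\big)^m,\qquad \mu(x)=\mathbb P_{w,b}\Big[\max_{v\in K}w\cdot v<-b<w\cdot\phi_{\theta_T}(x)\Big].$$

**Theorem 2**: Assume (A1)–(A3), and fix the training set, the architecture and $T$. For every input $x$,
$$\lim_{\sigma\to\infty}\bar p(x)=\mathbb E_{\vartheta_0}\Big[Q(x)\,p^0(x)+\big(1-Q(x)\big)\,p^{\rm out}(U_T)\Big].\tag{2}$$
∎

No linearization is involved, and the features may move arbitrarily far. No noise is injected into training either: the random walks arise from the deterministic dynamics.

## 4 NEAREST NEIGHBOR BEHAVIOR

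For normalized features, $Q(x)$ is governed by the distance of the final feature of $x$ from $K$.

**Proposition 2**: Let $|\phi_\theta|\equiv1$, initialize $b_k=-\beta$, and let $m=\lceil\lambda\beta e^{\beta^2/2}\rceil$, where $\beta,\lambda\ge1$. Suppose each path $s\mapsto\phi_{\theta_s}(x_i)$ has length at most $\Lambda$. Put $v=\phi_{\theta_T}(x)$.

(a) We have $Q(x)\ge1-\frac12\lambda\beta\operatorname{dist}(v,K)$.

(b) Suppose $v\cdot v'\le\rho$ for all $v'\in K$, where $0\le\rho<1$ and $(1-\rho)\beta\ge\sqrt{2\log(2n(1+\Lambda))}+1/\beta$. Then $Q(x)\le e^{-\lambda/23}$. ∎

To measure distances between the inputs themselves, at a scale $R>0$, let $\phi$ be a layer of random Fourier features (Rahimi & Recht, 2007):
$$\phi(x)=D^{-1/2}\big(\cos(\psi_l\cdot x),\ \sin(\psi_l\cdot x)\big)_{l\le D}.$$
The trainable frequencies $\psi_l$ are not used by $g$. They are initialized from $\mathcal N(0,R^{-2}I)$, independently of each other and of everything else. For $0<\varepsilon<1$ set
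$$\zeta=\sqrt{2\log2n},\qquad\beta=\zeta+2/\zeta,\qquad\lambda=23\log(2/\varepsilon),\qquad D=\lceil8\beta^4\log(2n/\varepsilon)\rceil.$$
Choose $b_k$ and $m$ as in Proposition 2. Then $m=O(n\sqrt{\log n}\,\log(2/\varepsilon))$.

**Corollary**: Assume (A1)–(A3) with these choices. Then
$$\lim_{\sigma\to\infty}\bar p(x)=q(x)\,\mathbb E p^0(x)+\big(1-q(x)\big)\,\mathbb Ep^{\rm out}(U_T),$$
where $q(x)>0$ does not depend on the base network, the labels or $T$. Moreover:

(a) We have $q(x)\ge1-\lambda\beta\operatorname{nn}(x)/(2R)$, and $q(x)\le\varepsilon$ whenever $\operatorname{nn}(x)\ge R\sqrt{2\log(2\beta^2)}$.

(b) For two classes, $\lim\bar p_c(x)-\frac12=q(x)\big(\mathbb Ep^0_c(x)-\frac12\big)$. So the limiting ensemble makes the same decision as the base ensemble at every input.

(c) Let the $x_i$ be i.i.d. from any distribution $P$ on $\mathbb R^d$, and take $R=1/\log n$ and $\varepsilon=1/n$. As $n\to\infty$, we have $q(X)\to1$ in probability for a new sample $X\sim P$, and $q(x)\to0$ almost surely for each $x$ outside the support of $P$. ∎

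Part (b) is a precise form of the thesis of (FN). The accuracy is that of the neural network, and the confidence in excess of $1/2$ is multiplied by a nearest neighbor score. Part (c) shows that, in this limit, training on the classification loss alone can locate the support of the data.

## 5 EXAMPLE: RANDOM BACKGROUND

Appendix G of (FN) reports that Fourier networks outperform nearest neighbors when the inputs have a random background. Formula (2) shows the same effect when the neurons read learned features.

Let $e\in\mathbb R^d$ be a unit vector, let $y=\pm1$ be uniform, and let $\xi$ be an independent standard Gaussian vector in $e^\perp$. Ordinary inputs are $X=ye+\xi$, with label $y$. Outliers are $X'=5ye+\xi$. Take $N=1$ and $g_\theta(x)=\phi_\theta(x)=\theta\cdot x$. Initialize $\theta_0=0$, $U_0=(\frac12,-\frac12)^{\mathsf T}$ and $b_k=-1$.

**Proposition 3**: Fix $T$ and $m$, draw $n=d^3$ ordinary training examples, and let $d\to\infty$. The base network classifies $X$ correctly with probability tending to 1. In probability,
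$$Q(X)\to1,\qquad Q(X')\to(1-\mu_*)^m,$$
where $\mu_*>0$ depends only on $T$. In contrast,
$$\sup_R\big|\mathbb P[\operatorname{nn}(X)\le R]-\mathbb P[\operatorname{nn}(X')\le R]\big|\to0.\qquad∎$$

## 6 CONCLUSION

We analyzed the two ingredients of (FN) in fully trained networks of finite width.

- The sine makes the randomness of an unused neuron impossible to outgrow. This gives Theorem 1.
- Under (A1)–(A3), it also makes SGD switch off the large neurons that meet the data, while the rest of the network learns undisturbed. This gives Theorem 2.

Theorem 2 has real restrictions. We do not know how large $\sigma$ must be. The proof uses single examples, a separate learning rate for the biases, and an analytic base network, which excludes ReLU inside $g$ and $\phi$. The detector accepts every feature visited during training, including the early ones. We also do not claim that this mechanism accounts for the measurements in (FN), which use other scales.

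## A MORE RELATED WORK

Section 4 of (FN) observes that weights attached to unused features keep their initial values. De Mathelin et al. (2023) seek large weights behind rarely active neurons by adding a term to the loss, and their analysis assumes a model for the trained weights. Theorem 1 builds on the same idea. The sine is what makes the bound independent of the outcome of training. Meronen et al. (2021) relate periodic activations to stationary priors at infinite width.

The closest precedent for the mechanism of Theorem 2 is the "data trap" of Feng & Tramèr (2024). This is a ReLU neuron with a large outgoing weight that shuts off after firing, provided its gradient has the right sign. We need no condition on the sign. Cornacchia et al. (2021) study neurons that die under label noise. Kong & Tao (2020) show that gradient descent on a rapidly oscillating loss resembles a random iteration, and they compare invariant distributions under a nondegeneracy assumption. Our Lemma 3 proves joint convergence of successive phases in a network where the other parameters move and the active neurons change.

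Recording data by switching off random cells is the principle of distance-sensitive Bloom filters (Kirsch & Mitzenmacher, 2006; Dasgupta et al., 2018). Random spherical caps are a standard tool in nearest neighbor search (Becker et al., 2016), and Proposition 2 is an estimate of this kind. Sun et al. (2022) use nearest neighbors of normalized learned features.

Meinke & Hein (2020) impose a mixture like (2) by design, while here it results from training. Abbe & Sandon (2020) emulate general algorithms by SGD, using networks and initial weights constructed for that purpose. Our added neurons are initialized at random.

## B PROOFS OF PROPOSITION 1 AND THEOREM 1

**Proof of Proposition 1:** Direct computation gives $|x_i'|=1$ and $e\cdot x_i'=-13/14$, which implies the distance bound. Also $(x_i',1)=\frac37(x_i,1)+v$, where $v=(-8e,4)/7$ is orthogonal to every $(x_j,1)$. Therefore $W_1v$ is constant along the flow.

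We use a theorem of Lyu & Li (2020). For a ReLU network that is homogeneous of degree $H$ in its parameters $W$, suppose gradient flow brings the summed logistic loss below $\log2$. Then $|W|\to\infty$, and from that time on $\min_iy_if(x_i)\ge\gamma|W|^H$ for some $\gamma>0$.

As a function of the first layer's pre-activations, $f$ is positively homogeneous of degree 1 and $|W|^{H-1}$-Lipschitz. Hence
$$y_if(x_i')\ge\tfrac37\gamma|W|^H-|W_1v|\,|W|^{H-1}\to\infty.\qquad∎$$

**Lemma 1:** Train the network (1) by an admissible procedure. Fix $x$ and $\gamma\ge1/\sigma$. Let $G$ be the event that some neuron was never active during training and has final output at least $\gamma$ at $x$. Then, with $U$ the trained matrix, every class $c$ satisfies
$$\Big|\mathbb E\big[1_G\big(p_c(x)-p^{\rm out}_c(U)\big)\big]\Big|\le Ne^{-\sigma^2\gamma^2/2}.$$

**Proof:** Let $G_k$ be the event that $k$ is the smallest index of such a neuron. If $G_k$ occurs for one value of $a_k$, then by admissibility it occurs for all values, and the other trained parameters are the same. Condition on all randomness except $a_k$. On $G_k$, the matrix $U$ is then fixed, and the coordinates of $z(x)$ are independent Gaussians with standard deviation $\varsigma\ge\sigma\gamma\ge1$.

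Modulo $2\pi$, such a Gaussian has density $1+2\sum_{j\ge1}e^{-j^2\varsigma^2/2}\cos j(\omega-\omega_0)$ with respect to the uniform distribution. By Cauchy–Schwarz, its total variation distance from uniform is at most
$$\tfrac12\Big(2\sum_{j\ge1}e^{-j^2\varsigma^2}\Big)^{1/2}\le e^{-\varsigma^2/2}.$$
Add over the $N$ coordinates, and then over the disjoint events $G_k$ weighted by their probabilities. ∎

**Proof of Theorem 1:** Let $(w,b)$ be standard Gaussian. Put $X=w\cdot x$, $w_\perp=w-Xx$ and $\delta_i=|x-x_i|\ge\delta$. Then
$$X-w\cdot x_i=\tfrac12\delta_i^2X-w_\perp\cdot(x_i-x).$$
With probability at least $1/2$, we have $w_\perp\cdot(x_i-x)\le\zeta\delta_i$ for all $i$. If $\zeta^2=2\log2n$, this is a union bound. If $\zeta^2=2d$, it is Markov's inequality for $|w_\perp|^2$.

Let $B=2\zeta/\delta+2$. Independently of $w_\perp$, the event
$$B-1\le X\le B,\qquad \delta^2/4<X+b<\delta^2/2$$
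has probability at least $\frac{\delta^2}4\cdot\frac1{2\pi}e^{-B^2}$, because $|X|,|b|\le B$ on it. When both events occur, $X-w\cdot x_i\ge\delta^2/2$ for all $i$. The neuron with parameters $\tau(w,b)$ is then never active in training, and its output at $x$ exceeds $\gamma=\tau\delta^2/4$.

The neurons are independent, so the assumption on $m$ gives $\mathbb P[G]\ge1-\varepsilon/2$. The assumption on $\sigma\tau$ makes the error in Lemma 1 at most $\varepsilon/2$. Since $p^{\rm out}_c\le1/2$, the claim follows. ∎

## C PROOF OF THEOREM 2

Write $a_k=\sigma\alpha_k$. At step $r$, with example $(x,y)$, let $A_r$ be the set of active neurons and let $h_k$ be their outputs. Put
$$z_r=g_\theta(x)+\sigma\sum_{k\in A_r}h_k\alpha_k,\qquad \ell'=\nabla\ell_y(z_r,U),\qquad\kappa_k=\alpha_k\cdot\ell'.$$
Inactive neurons do not change. The other updates are, with $k\in A_r$,
$$\begin{aligned}
&b_k\leftarrow b_k-\sigma\kappa_k,\qquad w_k\leftarrow w_k-\sigma^{-1}\kappa_k\phi,\qquad\alpha_k\leftarrow\alpha_k-\sigma^{-3}h_k\ell',\\
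&\theta\leftarrow\theta-\sigma^{-2}(\partial_\theta g)^{\mathsf T}\ell'-\sigma^{-1}\sum_{k\in A_r}\kappa_k(\partial_\theta\phi)^{\mathsf T}w_k,\qquad U\leftarrow U-\sigma^{-2}\partial_U\ell_y .
\end{aligned}$$
Call $\Theta=(\vartheta,w,\alpha)$ the *slow variables*. All derivatives of the loss are periodic in $z$, so they are bounded when $U$ is. For bounded starting values and a bounded number of steps, we therefore have:

- **(F1)** The biases are $O(\sigma)$, and $\Theta$ moves by $O(1/\sigma)$.
- **(F2)** For a fixed active set, the increment of $\Theta$ is an $O(1/\sigma)$-Lipschitz function of $(\Theta,b,z_r)$.
- **(F3)** For a fixed active set, $z_r$ is $O(\sigma^2)$-Lipschitz in $\Theta$. It is affine in each active $b_k$, with slope $\sigma\alpha_k$.

**Lemma 2:** Suppose no column of $U$ is constant. Let $\ell=\ell_y(\cdot,U)$ and $\xi\in\mathbb R^N\setminus\{0\}$, and let $\omega$ be uniform on the torus. Then $\xi\cdot\nabla\ell(\omega)$ has mean zero and no atoms, and $\xi^{\mathsf T}\nabla^2\ell(\omega)\xi\ne0$ almost surely.

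**Proof:** The mean is zero by periodicity. The zeros of a nonzero analytic function form a null set, so it suffices to show that neither function vanishes identically.

Choose $j$ with $\xi_j\ne0$, and set all other phases to $\pi/2$. There $\xi\cdot\nabla\ell=\xi_j\partial_j\ell$. The loss is strictly convex in $\sin\omega_j$, since its second derivative is the variance of column $j$ under the softmax probabilities. So it is not constant in $\omega_j$, and $\xi\cdot\nabla\ell\not\equiv0$.

If $\xi^{\mathsf T}\nabla^2\ell\,\xi\equiv0$, then $\ell$ is affine on every line in direction $\xi$. Being bounded, it is constant on these lines, a contradiction. ∎

The next lemma is the core of the proof. Case (I) treats the neurons that meet the data at the start of training. Case (II) treats a neuron that a moving feature has just reached.

**Lemma 3:** Let $\sigma\to\infty$ along a sequence. For each $\sigma$, run the updates above from independent standard Gaussian $\alpha_k$ and deterministic values of $(\vartheta,w,b)$. Assume these values converge, with a regular limit $\vartheta^*=(\theta^*,U^*)$. The sequence of training examples may depend on $\sigma$, but each of its terms is eventually constant. Assume one of the following.

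(I) At the limiting parameters, all pre-activations at training inputs are nonzero, and each neuron is active on some example of the limiting sequence.

(II) There is one neuron, and its output on the first example is positive and $o(1/\sigma)$.

Then, with probability tending to 1, there is a step $t\le\sigma$ at whose end all biases are at most $-\sqrt\sigma$, and up to which $(\vartheta,w)$ stays within $\sigma^{-1/2}$ of its starting value.

**Proof:** In this proof $\alpha$ denotes the initial value. Let $\ell_r$ be the loss for the $r$-th limiting label, with $U=U^*$. Let $Z_r=z_r\bmod2\pi$ if $A_r\neq\emptyset$. Otherwise let $Z_r$ be an auxiliary independent uniform variable. We will show that for every $t$,
$$(\alpha,Z_1,\dots,Z_t)\ \to\ (\alpha,\omega_1,\dots,\omega_t)\quad\text{in distribution},\tag{3}$$
where the $\omega_r$ are uniform and independent of each other and of $\alpha$. There is one exception: in case (II), $\omega_1$ is the constant value of $g_{\theta^*}$ at the first example.

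Claim (3) is clear for $t=0$, and in case (II) also for $t=1$. Steps 1 to 4 carry out the induction, and Step 5 deduces the lemma.

*Step 1: The active sets.* In case (I), let $r_k$ be the first step whose example activates neuron $k$ at the limiting parameters. In case (II), let $r_k=1$. For $r\ge r_k$ put
$$S_k^r=\sum_{j=r_k}^r\alpha_k\cdot\nabla\ell_j(Z_j).$$
Let $\Omega_t$ be the open set of values of $(\alpha,Z_1,\dots,Z_t)$ at which all $S_k^r$ with $r\le t$ are nonzero. It has probability 1 under the right side of (3). This follows from Lemma 2, and for the first step in case (II) from regularity.

On any compact subset of $\Omega_t$, and for large $\sigma$, (F1) and induction over the steps give the following description. Neuron $k$ is inactive before step $r_k$. It is active from $r_k$ up to and including the first $r$ with $S_k^r>0$, and inactive afterwards. After each active step $r\le t$,
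$$b_k=-\sigma\big(S_k^r+o(1)\big).\tag{4}$$
In particular, $A_1,\dots,A_{t+1}$ are determined by the signs of the $S_k^r$, which are locally constant on $\Omega_t$.

*Step 2: A perturbation that moves only the last phase.* Fix $t\ge1$, with $t\ge2$ in case (II). Let $Y=(\alpha,Z_1,\dots,Z_{t-1})$. Let $V\subset\Omega_{t-1}$ be a compact set on which $A_1,\dots,A_t$ are constant, with $A_t\ne\emptyset$.

In case (I), let $t_0=r_j$ be the largest $r_k$ that is at most $t$. In case (II), let $t_0=2$ and $j=1$. No new neuron becomes active after $t_0$ and up to $t$, so
$$A_{t_0}\supset A_{t_0+1}\supset\dots\supset A_t\ne\emptyset.\tag{5}$$

Put $e_r=\sigma^{2(r-t)}$ and fix $\xi\in\mathbb R^N$. Make a second run with the same auxiliary variables, in which $\alpha_j$ is shifted by $e_{t_0}\xi/\sigma$ in case (I) and by $e_{t_0}\xi/\sigma^2$ in case (II). Write $\Delta$ for differences between the runs. We claim that, uniformly for $Y\in V$, at the start of each step $t_0\le r\le t$,
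$$\Delta\Theta=o(e_r),\qquad\Delta b=O(e_r/\sigma),\qquad\Delta z_r=e_r\big(J_r\xi+o(1)\big).\tag{6}$$
The matrix $J_{t_0}$ is given below, and
$$J_{r+1}=-M_{r+1}H_rJ_r,\qquad M_r=\sum_{k\in A_r}\alpha_k\alpha_k^{\mathsf T},\qquad H_r=\nabla^2\ell_r(Z_r).$$
The pre-activations at these steps are bounded away from zero. So the first two estimates in (6) ensure that both runs have the same active set at step $r$.

In case (I), the runs agree before step $t_0$, apart from the shift. Thus (6) holds at $t_0$ with $J_{t_0}=h^*I$, where $h^*>0$ is the limiting output of neuron $j$ at that step.

In case (II), put $\epsilon=e_2/\sigma^2$ and $v=\nabla\ell_1(\omega_1)\ne0$. The assumption on the first output gives $\Delta z_1=o(\epsilon)$. After step 1, the rescaled outgoing weights differ by $\epsilon(\xi+o(1))$, the other slow variables differ by $o(\epsilon)$, and $\Delta b=-\sigma\epsilon(v\cdot\xi+o(1))$. The neuron's output at step 2 is $-\sigma(\alpha_1\cdot v+o(1))$. So (6) holds at $t_0=2$ with
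$$J_{t_0}=-(\alpha_1\cdot v)I-\alpha_1v^{\mathsf T}.$$
Its determinant is $\pm2(\alpha_1\cdot v)^N$. In both cases $J_{t_0}$ is almost surely invertible.

Now assume (6) at some $r<t$, so that $e_r\to0$. By (F2), we still have $\Delta\Theta=o(e_r)$ after step $r$. Taylor's formula gives, after that step,
$$\Delta b_k=-\sigma e_r\big(\alpha_k^{\mathsf T}H_rJ_r\xi+o(1)\big)\qquad(k\in A_r).$$
By (F3) and (5), $\Delta z_{r+1}=-\sigma^2e_r(M_{r+1}H_rJ_r\xi+o(1))$. This proves (6) at $r+1$.

Since $e_t=1$, the perturbation moves $Z_t$ by $J_t\xi+o(1)$, while it moves $Y$ by only $o(1)$.

*Step 3: The perturbation affects every Fourier mode.* Keep the sets in (5) fixed, and regard $J_t$ as a continuous function of $Y$. Let $\nu\in\mathbb Z^N\setminus\{0\}$. We show that $J_t^{\mathsf T}\nu\ne0$ almost surely under the limit law of $Y$. For $t=t_0$ this is clear.

For $t>t_0$, define $u_t=M_t\nu$ and $u_r=M_rH_ru_{r+1}$ for $r=t-1,\dots,t_0$. Almost surely $u_t\neq0$, since $\nu\cdot u_t=\sum_{k\in A_t}(\alpha_k\cdot\nu)^2$.

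Suppose $u_{r+1}\ne0$. This vector does not depend on $\omega_r$, so Lemma 2 gives $u_{r+1}^{\mathsf T}H_ru_{r+1}\ne0$ almost surely. By (5), $u_{r+1}$ lies in the range of the symmetric matrix $M_r$. Hence $H_ru_{r+1}$ is not in the kernel of $M_r$, and $u_r\ne0$.

It follows that $J_t^{\mathsf T}\nu=\pm J_{t_0}^{\mathsf T}H_{t_0}u_{t_0+1}\ne0$ almost surely.

*Step 4: The induction.* Assume (3) for $t-1$. It suffices to show that
$$I_\sigma=\mathbb E\big[F(Y)e^{i\nu\cdot Z_t}\big]\to0$$
for all bounded continuous $F$ and all $\nu\in\mathbb Z^N\setminus\{0\}$. The limit law of $Y$ is concentrated on the open set $\Omega_{t-1}$. By a partition of unity, we may therefore assume that $F$ is supported in a compact $V\subset\Omega_{t-1}$ with constant active sets. If $A_t=\emptyset$ on $V$, then $I_\sigma=0$ for large $\sigma$, by the definition of $Z_t$.

Otherwise apply the shift from Step 2. Its size tends to zero, so it changes the Gaussian law of $\alpha$ by $o(1)$ in total variation. Hence it changes $I_\sigma$ by $o(1)$. If either run has $Y\in V$, the two values of $Y$ differ by $o(1)$, by Step 2 with $\xi$ or $-\xi$. Together with (6), this gives
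$$I_\sigma=\mathbb E\big[F(Y)e^{i\nu\cdot Z_t}e^{i\nu\cdot J_t\xi}\big]+o(1)$$
for each fixed $\xi$. Average over $\xi\sim\mathcal N(0,B^2I)$, using dominated convergence. The induction hypothesis yields
$$\limsup_{\sigma\to\infty}|I_\sigma|\le\mathbb E_{\rm limit}\Big[|F(Y)|\,e^{-B^2|J_t^{\mathsf T}\nu|^2/2}\Big].$$
By Step 3, the right side tends to 0 as $B\to\infty$. This proves (3).

*Step 5: The neurons switch off.* Under the limit law and given $\alpha$, the increments of $S_k^r$ after the first are independent, bounded and centered. They have at most $C$ different laws, each with positive variance. By the central limit theorem, $\mathbb P[S_k^r>\sqrt r]$ stays bounded away from zero for large $r$. Kolmogorov's zero–one law then gives $\limsup_rS_k^r=\infty$ almost surely.

Given $\varepsilon>0$, choose $t$ such that, with limit probability above $1-\varepsilon$, every $k$ has $S_k^r>0$ for some $r\le t$. This condition defines an open subset of $\Omega_t$. By (3), some compact subset of it has probability at least $1-2\varepsilon$ for all large $\sigma$. On that subset, (4) shows that after step $t$ all biases are at most $-c\sigma$ for a constant $c>0$. The movement of the slow variables is bounded by (F1). Since $\varepsilon$ is arbitrary, the lemma follows. ∎

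**Proof of Theorem 2:** The base flow exists for all times, because $\int|\dot\vartheta_s|^2ds$ is at most the initial loss. It is analytic in $s$, and $\vartheta_0$ is regular. Hence $\vartheta_s$ is regular for all but finitely many $s\in[0,T]$.

*Three types of neurons.* Put
$$\hat w_k=\frac{w_k}{|w_k|},\qquad L_k=-\frac{b_k}{|w_k|},\qquad\Gamma_k(s)=\max_{s'\le s,\ i\le n}\hat w_k\cdot\phi_{\theta_{s'}}(x_i).$$
The function $\Gamma_k$ is continuous and nondecreasing. The level $L_k$ has no atoms and is independent of $\hat w_k$, of $\vartheta_0$ and of the other neurons. So it almost surely avoids the following countably many values:

- the numbers $\hat w_k\cdot\phi_{\theta_0}(x_i)$ and $\hat w_k\cdot\phi_{\theta_T}(x)$;
- the values of $\Gamma_k$ at $T$, at the nonregular times, and on its intervals of constancy;
- for each $j\ne k$, the value of $\Gamma_k$ at the first time, if any, when $\Gamma_j=L_j$.

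Condition on such $\vartheta_0$ and $(w_k,b_k)$, so that only $\alpha$ is random. Call neuron $k$ *early* if $L_k<\Gamma_k(0)$, *silent* if $L_k>\Gamma_k(T)$, and *late* otherwise. A late neuron has a unique time at which $\Gamma_k=L_k$. These times are distinct and regular. Number the late neurons so that their times are $0<s_1<s_2<\dots<T$, and put $s_0=0$.

*Steps without an active neuron.* These are SGD steps for the base network. An epoch of them equals an Euler step of length $n\sigma^{-2}$ for the flow, up to $O(\sigma^{-4})$. By Gronwall's inequality, any stretch of such steps that starts within $o(1)$ of the flow stays within $o(1)$ of it. Here step $t$ corresponds to time $t/\sigma^2$.

*Induction over the times $s_j$.* From now on, $o(1)$ is meant in probability. We claim that, with probability tending to 1, there is a step at time $s_j+o(1)$ at whose end:

- $\vartheta=\vartheta_{s_j}+o(1)$;
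- the early neurons and the first $j$ late neurons have bounded $w_k$ and biases at most $-\sqrt\sigma$;
- no other neuron has yet been active.

For $j=0$, apply case (I) of Lemma 3 to the network that contains only the early neurons, if there are any. The other neurons have strictly negative pre-activations near $\vartheta_0$. So the full network makes the same updates during the at most $\sigma$ steps in question, and these take time at most $1/\sigma$.

Assume the claim for $j-1$. The neurons already switched off stay inactive while $\theta$ is bounded. So the run follows the flow until another neuron becomes active.

Fix a small $\epsilon>0$. Along the flow, the pre-activations of late neuron $j$ are negative up to time $s_j-\epsilon$, and one of them is positive on some time interval before $s_j+\epsilon$. For large $\sigma$, this interval contains a whole epoch. The remaining late neurons and the silent ones stay negative up to $s_j+\epsilon$. Therefore neuron $j$ is the next to become active, at time $s_j+o(1)$.

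The example that activates it was presented at most $2n$ steps earlier, when the neuron was inactive. Its output is therefore $O(\sigma^{-2})$. The step of this first activation, and the values of $(\vartheta,w_j,b_j)$ at its start, do not depend on $\alpha_j$. Conditionally on them, $\alpha_j$ is still standard Gaussian.

Case (II) of Lemma 3, applied to the network containing only neuron $j$, now shows that the conditional failure probability is $o(1)$. Indeed, otherwise we could select a subsequence of deterministic starting states, with $\vartheta\to\vartheta_{s_j}$ and first output $O(\sigma^{-2})$, whose failure probability is bounded below. A diagonal argument would make their sequences of examples converge, contradicting the lemma. As before, the other neurons stay inactive during these steps, which take time at most $1/\sigma$. This proves the claim for $j$.

*The final output.* After the last $s_j$, the run follows the flow up to time $T$. So, with probability tending to 1, it ends at $\vartheta_T+o(1)$, the early and late neurons are inactive at $x$, and the silent neurons have never been active.

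If every silent neuron has $w_k\cdot\phi_{\theta_T}(x)+b_k<0$, then $p(x)\to p^0(x)$ in probability. Otherwise this pre-activation equals some $2\gamma>0$ for a silent neuron. Then the event $G$ of Lemma 1 has probability tending to 1, and that lemma gives $\mathbb E_\alpha p(x)\to p^{\rm out}(U_T)$.

Given $\vartheta_0$, the first case has probability $(1-\mu(x))^m=Q(x)$. Dominated convergence gives (2). ∎

## D PROOFS FOR SECTIONS 4 AND 5

**Proof of Proposition 2:** For unit vectors $u,u'$, a standard Gaussian $w$ and $t>0$,
$$\mathbb P[w\cdot u>t\ge w\cdot u']\le\tfrac14|u-u'|\,e^{-t^2/2}.\tag{7}$$
To see this, project $w$ onto a plane containing $u$ and $u'$. The projection is longer than $t$ with probability $e^{-t^2/2}$. Given its length, its direction must lie in the difference of two equal arcs, which are rotated against each other by at most $\frac\pi2|u-u'|$.

Part (a) follows from (7), since $1-Q\le m\mu$ and $m\le2\lambda\beta e^{\beta^2/2}$.

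For (b), put $t=\sqrt{2\log(2n(1+\Lambda))}$. Summing (7) over increasingly fine subdivisions of the $n$ paths gives
$$\mathbb P\Big[\max_{v'\in K}w\cdot v'>t\Big]\le n\Big(\frac12+\frac\Lambda4\Big)e^{-t^2/2}\le\frac14.$$
Write $w=Xv+w_\perp$ with $w_\perp\perp v$. Given $w_\perp$ and a maximizer $v'$ of $w_\perp\cdot v'$, we have $Xv\cdot v'\ge0$ with probability at least $1/2$. Hence $\max_{v'\in K}w_\perp\cdot v'\le t$ has probability at least $1/2$.

If also $\beta<X<\beta+1/\beta$, then every $v'\in K$ satisfies $w\cdot v'<\rho\beta+1/\beta+t\le\beta<w\cdot v$. Therefore
$$\mu(x)\ge\frac{e^{-(\beta+1/\beta)^2/2}}{2\beta\sqrt{2\pi}}\ge\frac{e^{-\beta^2/2}}{23\beta},$$
and $Q\le e^{-m\mu}\le e^{-\lambda/23}$. ∎

**Proof of the Corollary:** The base flow does not move the frequencies. So $\Lambda=0$, and $Q$ is independent of $p^0$ and $U_T$. Formula (2) gives the stated limit with $q=\mathbb EQ$, which is positive because $\mu\le1/2$. For two classes $p^{\rm out}=(\frac12,\frac12)$, which proves (b).

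For (a), note that $\mathbb E\,\phi(x)\cdot\phi(x')=e^{-|x-x'|^2/(2R^2)}$. This implies $\mathbb E|\phi(x)-\phi(x')|\le|x-x'|/R$, and Proposition 2(a) gives the lower bound.

If $\operatorname{nn}(x)\ge R\sqrt{2\log(2\beta^2)}$, each $\phi(x)\cdot\phi(x_i)$ has mean at most $1/(2\beta^2)$. By Hoeffding's inequality, all of them are at most $\rho=\beta^{-2}$, except with probability $ne^{-D/(8\beta^4)}\le\varepsilon/2$. Since $\beta-2/\beta\ge\zeta$, Proposition 2(b) then gives $Q\le\varepsilon/2$. Hence $q\le\varepsilon$.

For (c), divide a fixed large cube into $O(\sqrt n)$ cells of diameter at most $n^{-1/(2d)}$. For each cell, the probability that it contains $X$ but no training point is at most $1/n$. As the cube is arbitrary, $\operatorname{nn}(X)\le n^{-1/(2d)}$ with probability tending to 1. Since $\lambda\beta/R=O(\log^{5/2}n)$, part (a) gives $q(X)\to1$.

Outside the support, $\operatorname{nn}(x)$ is almost surely bounded below, while $R\sqrt{2\log(2\beta^2)}\to0$. So $q(x)\le1/n$ for large $n$. ∎

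**Proof of Proposition 3:** Let $u$ be the entry of $U$ for label $+1$ minus the entry for label $-1$. The loss is $\log(1+e^{-yu\sin(\theta\cdot x)})$, and the starting point is regular. Let $(c_s,\bar u_s)$ solve
$$\dot c=\frac{\bar u\cos c}{1+e^{\bar u\sin c}},\qquad\dot{\bar u}=\frac{2\sin c}{1+e^{\bar u\sin c}},\qquad(c_0,\bar u_0)=(0,1).$$
Then $c_s$ increases strictly and stays below $\pi/2$.

The curve $(c_se,\bar u_s)$ satisfies the equation of the base flow up to an error of order $|\frac1n\sum_iy_i\xi_i|=O_P(1/d)$. Both $|u|$ and $|\bar u|$ stay below $1+2T$. In this region the vector field has Lipschitz constant $O(1+\|\frac1n\sum_ix_ix_i^{\mathsf T}\|)$. This is $O_P(1)$, because the expected squared Frobenius distance of that matrix from $I$ is $O(d^2/n)$. Gronwall's inequality gives $\sup_{s\le T}|\theta_s-c_se|=O_P(1/d)$.

The norms of $X$, $X'$ and all training inputs are uniformly $O_P(\sqrt d)$. So, in probability, $K$ converges to $[-c_T,c_T]$, and the final features of $X$ and $X'$ are $yc_T+o(1)$ and $5yc_T+o(1)$. The base network is therefore correct on $X$ with probability tending to 1. Also $\mu(X)\to0$ and
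$$\mu(X')\to\mu_*=\mathbb P\big[1/(5c_T)<w<1/c_T\big]>0.$$

For the last claim, use the same $y$ and $\xi$ in $X$ and $X'$. Both squared nearest neighbor distances lie in $[F,F+36]$, where $F=\min_i|\xi-\xi_i|^2$. Write $\xi=\varrho\hat\xi$ with $|\hat\xi|=1$. With probability tending to 1, we have $\varrho\ge\sqrt d/2$ and $\hat\xi\cdot\xi_i\le\sqrt d/4$ for all $i$. In this range $F$ increases in $\varrho$ with slope at least $\sqrt d/2$.

The variable $\varrho$ is independent of $\hat\xi$ and the $\xi_i$, and its density is bounded uniformly in $d$. So the probability that $F$ lies in an interval of length 36 tends to 0, uniformly over such intervals. This bounds the difference of the two distribution functions. ∎
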